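\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathds{1}}
\newcommand{\mi}[1]{\det\nolimits_{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\allowdisplaybreaks

\title{Matrix Moments of Integer and Non--Integer Order in the Real, Doubly
Correlated Algebraic Wishart Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Covariance matrices with heavy tails possess only finitely many integer
moments, and sometimes none. For the real, doubly correlated algebraic Wishart
model, Guhr and Schell found the first two matrix moments. We calculate the
matrix moment of every positive real order for which it exists, for $K\times N$
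data matrices with $K,N\ge2$ and arbitrary positive definite row and column
correlations. If $K\le N$, we also obtain the negative orders. The ranges of
existence are determined exactly. The result consists of finitely many explicit
terms and one spectral integral. In each of them the two correlation matrices
decouple, and each matrix enters through a twofold integral, whatever the
dimensions are. At positive integer order $\nu$, at most
$\lfloor\nu^2/4\rfloor+1$ terms remain, and the coefficients of the matrix
moment follow from the traces of powers of the correlation matrices in
$O(\nu^3)$ arithmetic operations. Our main tool is an expansion of the trace of
a non--integer matrix power in spherical functions, which we derive with the
Mehler--Fock transform. The Gaussian model is solved alongside.
\end{abstract}

\noindent{\it Keywords}: random matrix theory, matrix moments, heavy tails,
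spherical functions

\section{Introduction}
\label{sec1}

Sample covariance matrices are commonly modeled by Wishart matrices $XX^\dagger$.
In the doubly correlated version, one fixed matrix $\Sigma$ correlates the rows
of the data matrix $X$ and another one, $\Xi$, its columns. To describe data with
heavy tails, Guhr and Schell~\cite{GSa} replaced the Gaussian weight by an
inverse power of a determinant, a distribution which statisticians know as
matrix--variate $t$~\cite{Dickey}. In Ref.~\cite{GS} they calculated the first
and second matrix moments for real $X$ and asked about the higher ones. Heavy
tails also call for non--integer orders. The mean of $(XX^\dagger)^{1/2}$, for
example, exists for parameters for which the mean of $XX^\dagger$ does not.

Positive integer orders are in principle accessible with zonal polynomials and
orthogonal Weingarten functions~\cite{HSS,LM,Matsumoto,CMS}, and there are
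recursions for the matrix moments of Wishart and inverse Wishart
matrices~\cite{HK}. These methods involve all partitions of the order or all
pairings, whose number grows faster than any power. Closest to our treatment of
integer orders is the work of Vassilieva~\cite{Vassilieva} on the traces in the
Gaussian model. She used the fact~\cite{Macdonald} that only the \emph{near hook}
partitions $(a,b,1^c)$ contribute, and expanded their zonal polynomials in
monomials by summing over tableaux. None of these polynomial methods reaches
non--integer orders. Such orders were calculated for rotation invariant
ensembles, \textit{i.e.}, without correlations~\cite{CMOS,Wang}. With
correlations, supersymmetry gave the eigenvalue density for one correlation
matrix~\cite{RKGZ,WWKK} and, as a fourfold oscillatory integral, for the doubly
correlated Gaussian model~\cite{WWG}. We are not aware of a formula for
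non--integer matrix moments in the real, doubly correlated algebraic model.

We derive one formula for all positive real orders at which the moment exists,
and a companion for the negative ones. We assume that $X$ has at least two rows
and two columns, that $\Sigma$ and $\Xi$ are positive definite and, for negative
orders, that $XX^\dagger$ is invertible. Complex orders are included unless their
real part is zero or half an odd integer. The precise statement is
Theorem~\ref{th1}. Its core is a deterministic identity,
Proposition~\ref{prop2}, which expands the trace of a matrix power in near hook
spherical functions with complex $a$ and $b$. Although spherical functions for
the orthogonal group are in general hard to evaluate, Proposition~\ref{prop1}
reduces these particular ones to twofold integrals of algebraic functions
against powers and Legendre functions. At positive integer orders the expansion
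reduces to the known one in zonal polynomials. What we add there is their
evaluation as Legendre coefficients, which gives the whole matrix moment at a
cost cubic in the order, see Theorem~\ref{th2}.

Several ideas are borrowed. The factorization of spherical functions is
classical~\cite{FK} and was applied to products of random matrices by Kieburg and
K\"osters~\cite{KK}. The Gaussian representation of zonal polynomials is due to
Kates, see Ref.~\cite{Takemura}. The ratio of determinants on which our
generating function is built is the superdeterminant of Refs.~\cite{RKGZ,WWG}. It
also generates super--Jack polynomials, and our differential identity for it was
suggested by the deformed Calogero--Moser--Sutherland operators~\cite{SV}.

Section~\ref{sec2} introduces the model and evaluates the spherical functions.
The expansion of the trace is proved in Sec.~\ref{sec3} and averaged in
Sec.~\ref{sec4}, which ends with the results. Section~\ref{sec5} contains our
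conclusions. Two calculations are deferred to the Appendix.

\section{Algebraic Model, Spherical Functions and Generating Function}
\label{sec2}

We fix the notation in Sec.~\ref{sec21} and collect standard facts on spherical
functions in Sec.~\ref{sec22}. Those belonging to near hooks are evaluated in
Sec.~\ref{sec23}.

\subsection{Distribution and Matrix Moments}
\label{sec21}

Let $X$ be a real $K\times N$ matrix, where $K,N\ge2$ throughout, and let the
dagger denote the transpose. For positive definite $\Sigma$ and $\Xi$ of sizes
$K$ and $N$, the algebraic and the Gaussian model have the probability densities
\begin{align}
w_A(X)&\propto{\det}^{-L}\Big(\one_N+\frac1M\Xi^{-1}X^\dagger\Sigma^{-1}X\Big),
&
w_G(X)&\propto\exp\Big(-\frac12\tr\Xi^{-1}X^\dagger\Sigma^{-1}X\Big).
\label{model}
\end{align}
Here $M>0$, and normalizability of $w_A$ requires
\begin{align}
h=L-\frac{K+N-1}{2}>0 .
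\label{defh}
\end{align}
We put $W=XX^\dagger$ and study the averages $\langle W^s\rangle_Y$, $Y=A,G$.
Powers are defined through the eigenvalues, with $0^s=0$ for $\re s>0$. A moment
is said to exist if its integral converges absolutely, which is equivalent to
$\langle\tr W^{\re s}\rangle_Y<\infty$. The moments of the sample covariance
matrix $W/N$ differ by the factor $N^{-s}$. Those of $X^\dagger X$ follow by
exchanging $(K,\Sigma)$ with $(N,\Xi)$, because transposition preserves the form
of both densities and the value of $h$.

\subsection{Spherical Functions}
\label{sec22}

Let $\Omega$ be a positive definite $n\times n$ matrix, $n\ge2$, with eigenvalues
$\omega_i$. We write $\mi{k}\Omega$ for its leading $k\times k$ minor, with
$\mi{0}\Omega=1$. For $\lambda\in\mathbb C^n$ we put $|\lambda|=\sum_k\lambda_k$ and
\begin{align}
\Delta_\lambda(\Omega)&=\prod_{k=1}^n\Big(\frac{\mi{k}\Omega}{\mi{k-1}\Omega}\Big)^{\lambda_k},
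&
\varphi_\lambda(\Omega)&=\int_{\mathrm O(n)}\Delta_\lambda(O\Omega O^\dagger)\,\dd O ,
\end{align}
with the normalized Haar measure. If $T$ is lower triangular with positive
diagonal, then
\begin{align}
\Delta_\lambda(T\Omega T^\dagger)=\Delta_\lambda(TT^\dagger)\Delta_\lambda(\Omega),
\qquad
\Delta_\lambda(TT^\dagger)=\prod_kT_{kk}^{2\lambda_k}.
\label{tri}
\end{align}
The letter $H$ always denotes a matrix of independent standard Gaussians. If $H$
is $n\times n$, orthogonalization of its rows gives $H=TO$, where $O$ is Haar
distributed and independent of $T$, and the $T_{kk}^2$ are independent
$\chi^2_{n-k+1}$ variables. Hence
\begin{align}
Z_\lambda(\Omega):=\big\langle\Delta_\lambda(H\Omega H^\dagger)\big\rangle
=[n]_\lambda\,\varphi_\lambda(\Omega),
\qquad
[m]_\lambda=\prod_k2^{\lambda_k}
\frac{\Gamma\big(\frac{m-k+1}{2}+\lambda_k\big)}{\Gamma\big(\frac{m-k+1}{2}\big)} .
\label{defZ}
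\end{align}
The average converges absolutely if $\re\lambda_k>-(n-k+1)/2$ for all $k$. We call
such $\lambda$ admissible. There, $Z_\lambda$ is holomorphic in $\lambda$ and
$|Z_\lambda|\le Z_{\re\lambda}$. For partitions, $Z_\lambda$ is the zonal
polynomial~\cite{Takemura}. By Harish-Chandra's theorem~\cite[Ch.~IV,
Thm.~4.3]{Helgason}, $\varphi_\lambda$ is a symmetric function of the numbers
$\lambda_k-k/2$. The same is evident for $[n]_\lambda$, so that
\begin{align}
Z_\lambda\ \text{ is invariant under permutations of }\ \lambda_1-\tfrac12,\ \lambda_2-\tfrac22,\ \ldots,\ \lambda_n-\tfrac n2 .
\label{weyl}
\end{align}
For a $2\times2$ matrix $S$ with eigenvalues $x,y$ we use the coordinates
\begin{align}
x=re^{t},\qquad y=re^{-t},\qquad \xi=\cosh t .
\label{coord}
\end{align}
Laplace's integral for the Legendre function $P_\ell$ gives
$\varphi_\mu(S)=r^{\mu_1+\mu_2}P_{\mu_1-\mu_2}(\xi)$.

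We also need a matrix version of $Z_\lambda$. For $|\lambda|\ne0$ and
$\Omega=O\diag(\omega_1,\ldots,\omega_n)O^\dagger$ it is
\begin{align}
\widehat Z_\lambda(\Omega)=\frac{1}{|\lambda|}\,\Omega\,\frac{\partial Z_\lambda}{\partial\Omega}
=\frac1{|\lambda|}\,O\diag\Big(\omega_1\frac{\partial Z_\lambda}{\partial\omega_1},\ldots,
\omega_n\frac{\partial Z_\lambda}{\partial\omega_n}\Big)O^\dagger .
\label{defZhat}
\end{align}
Its trace is $Z_\lambda(\Omega)$ by homogeneity.

\subsection{Generating Function for Near Hooks}
\label{sec23}

From now on $\lambda=(a,b,1,\ldots,1,0,\ldots,0)$, with complex $a,b$ and with $c$
ones, $0\le c\le n-2$. We abbreviate this as $\lambda=(a,b,c)$ in every dimension,
so that $|\lambda|=a+b+c$. Admissibility means $\re a>-n/2$ and
$\re b>-(n-1)/2$. We define
\begin{align}
\Pi(x,y,z)&=\frac{\det(\one_n+z\Omega)}{\sqrt{\det(\one_n+x\Omega)\det(\one_n+y\Omega)}},
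\label{defPi}\\
F(x,y,z)&=\Pi(x,y,z)\sum_{i\ne j}
\frac{\omega_i\omega_j}{(1+x\omega_i)(1+z\omega_i)(1+y\omega_j)(1+z\omega_j)}
=\sum_{c=0}^{n-2}z^cF_c(x,y).
\label{defF}
\end{align}
Explicitly, if $e_c^{(ij)}$ is the $c$--th elementary symmetric function of the
eigenvalues other than $\omega_i,\omega_j$, then
\begin{align}
F_c(x,y)=\frac{1}{\sqrt{\det(\one_n+x\Omega)\det(\one_n+y\Omega)}}
\sum_{i\ne j}\frac{\omega_i\omega_j\,e_c^{(ij)}}{(1+x\omega_i)(1+y\omega_j)} .
\label{defFc}
\end{align}

To relate $F_c$ to $Z_{a,b,c}$, we take $\Omega$ diagonal. Let $V$ consist of the
first two rows of $H$, and put
\begin{align}
R=\frac12V\Omega V^\dagger,\qquad
E_c=\sum_{i<j}\omega_i\omega_j\,e_c^{(ij)}\,(V_{1i}V_{2j}-V_{1j}V_{2i})^2 .
\end{align}
We expand $\mi{c+2}(H\Omega H^\dagger)$ with the Cauchy--Binet formula, and each
minor of $H$ along its first two rows. The complementary $c\times c$ minors are
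uncorrelated and have mean square $c!$. At fixed $V$, the mean of
$\mi{c+2}(H\Omega H^\dagger)$ is therefore $c!\,E_c$. Since
$\Delta_{a,b,c}=\mi{1}^{a-b}\mi{2}^{b-1}\mi{c+2}$, we have
\begin{align}
Z_{a,b,c}(\Omega)=2^{a+b-2}c!\,\big\langle E_c\,R_{11}^{a-b}\,{\det}^{b-1}R\big\rangle .
\label{ZE}
\end{align}
On the other hand, an elementary Gaussian integration shows for $S=\diag(x,y)$ that
\begin{align}
F_c(x,y)=\big\langle E_c\,e^{-\tr SR}\big\rangle .
\label{FE}
\end{align}
Both $E_c$ and the distribution of $V$ are invariant under $V\to OV$,
$O\in\mathrm O(2)$. Thus Eq.~\eqref{FE} holds for every $S$ with eigenvalues $x,y$,
and in Eq.~\eqref{ZE} we may replace $R_{11}$ by $R_{22}$, or
$R_{11}^{a-b}\det^{b-1}R$ by $\varphi_{(a-1,b-1)}(R)$.

The operator $\partial^2/\partial S_{11}\partial S_{22}-\frac14\partial^2/\partial S_{12}^2$
produces a factor $\det R$ in Eq.~\eqref{FE}. On functions of the eigenvalues it
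acts as
\begin{align}
\square=\frac{\partial^2}{\partial x\,\partial y}-\frac{1}{2(x-y)}
\Big(\frac{\partial}{\partial x}-\frac{\partial}{\partial y}\Big),
\end{align}
because an off--diagonal element $\epsilon$ shifts $x$ and $y$ by
$\pm\epsilon^2/(x-y)$ to leading order. We now use Gindikin's extension of the
Ingham--Siegel integral~\cite[Ch.~VII.1]{FK}. For $\re\mu_1>0$, $\re\mu_2>1/2$ and
$\dd[S]=\dd S_{11}\dd S_{12}\dd S_{22}$ it reads
\begin{align}
\int_{S>0}e^{-\tr SR}\Delta_\mu(S)\,\frac{\dd[S]}{\det^{3/2}S}
=\sqrt\pi\,\Gamma(\mu_1)\Gamma(\mu_2-\tfrac12)\,R_{22}^{\mu_1-\mu_2}\,{\det}^{-\mu_1}R .
\label{gindikin}
\end{align}
We choose $\mu=(p+1-b,\,p+1-a)$ with an integer $p\ge0$, multiply by
$E_c\det^pR$ and average. The same calculation with the real parts of $a,b$
justifies the exchange of the integrals. The right hand side gives
Eq.~\eqref{ZE}. On the left hand side we obtain $\square^pF_c$. The angular
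integration turns $\Delta_\mu$ into $\varphi_\mu$ and $\dd[S]/\det^{3/2}S$ into
$4\pi\,\dd\xi\,\dd r/r$. This proves Eq.~\eqref{Zint} below.

For integer $a,b$ we expand the exponential in Eq.~\eqref{FE} instead. If
$r',t',\xi'$ are the coordinates of $R$, then $\tr SR=2rr'\zeta$ with
$\zeta=\xi\xi'+\sinh t\sinh t'\cos\psi$, and we may average over the angle $\psi$.
We insert
\begin{align}
\frac{\zeta^m}{m!}=\sum_{\ell=m,m-2,\ldots\ge0}\frac{(2\ell+1)P_\ell(\zeta)}{(m-\ell)!!\,(m+\ell+1)!!} .
\end{align}
By the addition theorem, the angular mean of $P_\ell(\zeta)$ is
$P_\ell(\xi)P_\ell(\xi')$. With $m=a+b-2$ and $\ell=a-b$ we have
$r'^mP_\ell(\xi')=\varphi_{(a-1,b-1)}(R)$, and Eq.~\eqref{ZE} applies again. We
introduce
\begin{align}
\delta(a)=2^a\,\Gamma(a+\tfrac12)/\sqrt\pi ,
\end{align}
which equals $(2a-1)!!$ for positive integers, and summarize.

\begin{proposition}
\label{prop1}
Let $(a,b,c)$ be admissible, and let $p\ge0$ be any integer with $\re a<p+1/2$ and
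$\re b<p+1$. In the coordinates~\eqref{coord},
\begin{align}
Z_{a,b,c}(\Omega)=\frac{\sqrt\pi\,2^{a+b}\,c!}{\Gamma(p+\frac12-a)\Gamma(p+1-b)}
\int_0^\infty\!\dd r\int_1^\infty\!\dd\xi\;r^{2p+1-a-b}P_{a-b}(\xi)\,\square^pF_c(x,y),
\label{Zint}
\end{align}
and the integral converges absolutely. The functions with integers $a\ge b\ge1$
are the coefficients in the expansion at $r=0$,
\begin{align}
F_c(x,y)=\sum_{a\ge b\ge1}\frac{(2a-2b+1)\,Z_{a,b,c}(\Omega)}{\delta(a)\,2^{b-1}(b-1)!\,c!}\,
(-r)^{a+b-2}P_{a-b}(\xi).
\label{Zpol}
\end{align}
\end{proposition}

One obtains $\widehat Z_{a,b,c}$ by differentiating under the
integral~\eqref{Zint}. Indeed, $\omega_k\partial/\partial\omega_k$ multiplies
$E_c\det^pR\,e^{-\tr SR}$ by a factor of modulus at most $1+p+\tr SR$. Locally
uniformly in $\Omega$, the derivative of $\square^pF_c$ is thus dominated by a
multiple of $(\square^pF_c)(x/4,y/4)$.

\section{Trace of an Arbitrary Power}
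\label{sec3}

This section concerns a fixed matrix $\Omega$, on which all constants in
estimates may depend. In Sec.~\ref{sec31} we find a differential identity for the
generating function. It yields $\tr\Omega^s$ for $1/2<\re s<1$ in
Sec.~\ref{sec32}. We continue the result to the other orders in Sec.~\ref{sec33}.

\subsection{Differential Identity}
\label{sec31}

We use the coordinates~\eqref{coord} and set $z=r$. With
\begin{align}
u=\xi-1,\qquad \kappa_i=\frac{r\omega_i}{(1+r\omega_i)^2},\qquad
v_i=\frac{1-r\omega_i}{1+r\omega_i},\qquad \eta_i=\frac{\kappa_i}{1+2u\kappa_i},
\end{align}
we have $(1+x\omega_i)(1+y\omega_i)=(1+r\omega_i)^2(1+2u\kappa_i)$. After
symmetrizing the sum~\eqref{defF} in $i$ and $j$, this leads to
\begin{align}
\Pi=\prod_i(1+2u\kappa_i)^{-1/2},\qquad
2r^2F=\Pi\sum_{i\ne j}\eta_i\eta_j\big(2+u-uv_iv_j\big).
\label{Feta}
\end{align}
Let $\theta=r\,\partial/\partial r$. From $\theta\kappa_i=\kappa_iv_i$,
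$\theta v_i=-2\kappa_i$ and $v_i^2=1-4\kappa_i$ we get
\begin{align}
\partial_\xi\Pi&=-\Pi\sum_i\eta_i,\qquad
\partial_\xi^2\Pi=\Pi\Big(\sum_{i\ne j}\eta_i\eta_j+3\sum_i\eta_i^2\Big),\qquad
\theta\Pi=-u\Pi\sum_i\eta_iv_i,\nonumber\\
\theta^2\Pi&=u\Pi\Big(u\sum_{i\ne j}\eta_i\eta_jv_iv_j+3u\sum_i\eta_i^2v_i^2-\sum_i\eta_i(1-6\kappa_i)\Big).
\label{derivs}
\end{align}
In the combination $(u+2)\partial_\xi^2\Pi+\partial_\xi\Pi-\theta^2\Pi/u$, the terms
with a single index add up to
$6\Pi\sum_i\big(\eta_i^2(1+2u\kappa_i)-\kappa_i\eta_i\big)=0$. The double sums
reproduce Eq.~\eqref{Feta}. Therefore
\begin{align}
2r^2F=\partial_\xi\big((\xi+1)\partial_\xi\Pi\big)-\frac{\theta^2\Pi}{\xi-1}.
\label{pde}
\end{align}

We record two estimates. Put $\kappa=r/(1+r)^2$. All ratios $\kappa_i/\kappa$ lie
between two positive constants. For bounded $\xi$, the function $1-\Pi$ and the
derivatives~\eqref{derivs} are thus $O(\kappa)$. Furthermore
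$0\le1-v_iv_j\le C\kappa$ and, as $n\ge2$, $\Pi\le C/(1+u\kappa)$. For all $r>0$
and $\xi\ge1$, Eq.~\eqref{Feta} now implies
\begin{align}
0\le r^2F\le\frac{C'\kappa^2}{(1+u\kappa)^2}\le C'\min(r,1/\xi)^2 .
\label{Fbound}
\end{align}

\subsection{Reduction to a Mehler--Fock Integral}
\label{sec32}

Let $1/2<\re s<1$. We consider the Mellin transforms
\begin{align}
\Phi(\xi)=\int_0^\infty r^{-s-1}(1-\Pi)\,\dd r,\qquad
\Psi(\xi)=\int_0^\infty r^{1-s}F\,\dd r .
\end{align}
Equation~\eqref{Fbound} gives $\Psi(\xi)=O(\xi^{\re s-2})$. The $O(\kappa)$ bounds
allow us to differentiate $\Phi$ twice under the integral, up to $\xi=1$, and to
integrate by parts in $r$. Equation~\eqref{pde} becomes
\begin{align}
\big((\xi+1)\Phi'\big)'-\frac{s^2}{\xi-1}\Phi=-2\Psi .
\label{ode}
\end{align}
The trace which we seek is a boundary value,
\begin{align}
\Phi(1)=0,\qquad
\Phi'(1)=\sum_i\int_0^\infty r^{-s-1}\kappa_i\,\dd r=\frac{\pi s}{\sin\pi s}\tr\Omega^s .
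\label{at1}
\end{align}
For $\xi\to\infty$ we substitute $r=\rho/(2\xi)$. Then $2u\kappa_i\to\rho\omega_i$
and $\Pi\to g(\rho)=\det^{-1/2}(\one_n+\rho\Omega)$, while
$u\partial_\xi\Pi\to\rho g'(\rho)$. Both $1-\Pi$ and $|u\partial_\xi\Pi|$ are at
most $\min(n,\rho\tr\Omega)$. Dominated convergence and an integration by parts
yield
\begin{align}
\frac{\Phi}{(2\xi)^s}\to\Phi_\infty,\qquad
\frac{\xi\Phi'}{(2\xi)^s}\to s\Phi_\infty,\qquad
\Phi_\infty=\int_0^\infty\frac{1-g(\rho)}{\rho^{s+1}}\,\dd\rho
=\frac{\Gamma(1-s)}{2^ss}Z_{s,0,0}(\Omega).
\label{atinf}
\end{align}
In the last step we used $g(\rho)=\langle e^{-\rho R_{11}}\rangle$ and
$Z_{s,0,0}=\langle(2R_{11})^s\rangle$.

The homogeneous version of Eq.~\eqref{ode} is solved by $U=Q_{s-1}-Q_s$, where
$Q_s$ is the Legendre function of the second kind. This follows from the
recurrence relations~\cite[Ch.~14]{NIST}, which give
\begin{align}
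(\xi+1)U'=-s(Q_{s-1}+Q_s),\qquad(\xi-1)(Q_{s-1}+Q_s)'=-sU .
\end{align}
As $\xi\to1$, we have
$Q_s=-\frac12\ln\frac{\xi-1}2+\Gamma'(1)-\Gamma'(s+1)/\Gamma(s+1)+o(1)$, so that
$U\to1/s$ while $U'$ grows only logarithmically. As $\xi\to\infty$, we have
$U\sim\Gamma(s)\xi^{-s}/\delta(s)$ and $\xi U'\sim-sU$. The derivative of
$(\xi+1)(U\Phi'-U'\Phi)$ is $-2U\Psi$. By Eqs.~\eqref{at1} and~\eqref{atinf}, its
limits at $1$ and $\infty$ are $2\pi/\sin\pi s$ times $\tr\Omega^s$ and
$Z_{s,0,0}/\delta(s)$, respectively. Hence
\begin{align}
\tr\Omega^s=\frac{Z_{s,0,0}(\Omega)}{\delta(s)}+\frac{\sin\pi s}{\pi}\int_1^\infty U(\xi)\Psi(\xi)\,\dd\xi .
\label{green}
\end{align}

The Mehler--Fock transform
$\widetilde f(\tau)=\int_1^\infty f(\xi)P_{-1/2+i\tau}(\xi)\,\dd\xi$ obeys the
Parseval formula
\begin{align}
\int_1^\infty f_1f_2\,\dd\xi=\frac12\int_{-\infty}^\infty\tau\tanh(\pi\tau)\,
\widetilde f_1(\tau)\widetilde f_2(\tau)\,\dd\tau
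\label{parseval}
\end{align}
for square integrable functions~\cite{Koornwinder}. Both $U$ and $\Psi$ are square
integrable. Their transforms converge absolutely, since
$|P_{-1/2+i\tau}|\le P_{-1/2}=O(\xi^{-1/2}\ln\xi)$ at infinity. The integral
$\int_1^\infty Q_\nu P_\ell\,\dd\xi=1/((\nu-\ell)(\nu+\ell+1))$, valid if both
factors have positive real part~\cite[7.114]{GR}, gives
\begin{align}
\widetilde U(\tau)=\frac{2s}{\big((s-\frac12)^2+\tau^2\big)\big((s+\frac12)^2+\tau^2\big)} .
\end{align}
The transform of $\Psi=\sum_c\int_0^\infty r^{1+c-s}F_c\,\dd r$ is a sum of
integrals~\eqref{Zint} with $p=0$ and with the parameters
\begin{align}
a_\tau=\frac{s-c+i\tau}2-\frac14,\qquad b_\tau=\frac{s-c-i\tau}2+\frac14 .
\label{abtau}
\end{align}
They meet the conditions of Proposition~\ref{prop1}. For $1/2<\re s<1$ we thus
have
\begin{align}
\tr\Omega^s=\frac{Z_{s,0,0}(\Omega)}{\delta(s)}+\sum_{c=0}^{n-2}I_c(s),\qquad
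I_c(s)=\int_{-\infty}^\infty\varrho_c(s,\tau)\,Z_{a_\tau,b_\tau,c}(\Omega)\,\dd\tau ,
\label{strip}
\end{align}
with the spectral weight
\begin{align}
\varrho_c(s,\tau)=\frac{2^{c-s}\,s\sin\pi s}{\pi^{3/2}\,c!}\;
\frac{\tau\tanh(\pi\tau)\,\Gamma(\frac12-a_\tau)\Gamma(1-b_\tau)}
{\big((s-\frac12)^2+\tau^2\big)\big((s+\frac12)^2+\tau^2\big)} .
\label{defrho}
\end{align}

\subsection{Analytic Continuation and Trace Formula}
\label{sec33}

We fix $c$ and study the integrand of $I_c$ for $\re s>0$ and
$|\im\tau|\le1/4$. It is even in $\tau$ by the symmetry~\eqref{weyl}, because
$\tau\to-\tau$ exchanges $a_\tau-1/2$ with $b_\tau-1$. The factor
$Z_{a_\tau,b_\tau,c}$ is holomorphic and bounded, and $\varrho_c$ decays
exponentially in $|\re\tau|$, both locally uniformly in $s$. The only poles are at
\begin{align}
\tau=\pm\tau_0,\qquad\tau_0=-i(s-s_0),\qquad
s_0=\tfrac12\quad\text{or}\quad s_0=2b+c-\tfrac12,\quad b=1,2,\ldots .
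\label{poles}
\end{align}
These values of $s_0$ are at least one apart. Hence $I_c$ is holomorphic off the
lines $\re s=s_0$. Let $\mathcal R(s)$ be the residue at $\tau_0$. In
Appendix~\ref{appA} we find
\begin{align}
4\pi i\,\mathcal R(s)=
\begin{cases}
\gamma_{bc}(s)\,Z_{s-b-c,b,c}(\Omega) & \text{for } s_0=2b+c-\frac12,\\[2pt]
-\varepsilon_c(s)\,Z_{s-(c+1)/2,(1-c)/2,c}(\Omega) & \text{for } s_0=\frac12 .
\end{cases}
\label{res}
\end{align}
Here, with $a=s-b-c$,
\begin{align}
\gamma_{bc}(s)&=\frac{(-1)^{c+1}\,2s\,(2a-2b+1)}
{(2a+c)(2a+c+1)(2b+c-1)(2b+c)\,\delta(a)\,2^{b-1}(b-1)!\,c!},
\label{defgamma}\\
\varepsilon_c(s)&=2^{-s}\cos(\pi s)\,\frac{\Gamma(1+c/2-s)}{\Gamma(1+c/2)} .
\label{defeps}
\end{align}
In both cases $\mathcal R$ is holomorphic in the disc $|s-s_0|<1/8$ and vanishes at
its center. It is also holomorphic for $\re s>s_0$ in the first case, and for
$0<\re s<1/2$ in the second.

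Let $I^-_c(s)$ be the integral along $\im\tau=-1/4$. It is holomorphic in the
disc, and the residue theorem gives there
\begin{align}
I_c=I_c^--2\pi i\,\mathcal R\quad(\re s>s_0),\qquad
I_c=I_c^-+2\pi i\,\mathcal R\quad(\re s<s_0).
\end{align}
At $s=s_0$ the double zero of $\tau\tanh\pi\tau$ cancels the two merging poles, so
that $I_c(s_0)$ converges and equals $I_c^-(s_0)$. Consequently, $I_c$ extends
holomorphically to the disc if we add $4\pi i\,\mathcal R$ on the right of the line,
or alternatively if we subtract it on the left. In either case the value at $s_0$
remains $I_c(s_0)$. We add for $s_0\ge3/2$ and subtract for $s_0=1/2$, which leaves
Eq.~\eqref{strip} unchanged in its strip. The strips between the lines together
with the discs form a connected open set, and $\tr\Omega^s$ is entire. By the
identity theorem the corrected formula holds on all strips and at all points
$s_0$.

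We call $s$ \emph{regular} if $\re s>0$ and if either $s$ is real or
$\re s\notin\frac12+\mathbb Z$. For regular $s$ we define a linear functional on
functions $f$ of $\lambda=(a,b,c)$,
\begin{align}
\Lambda^{(n)}_s[f]&=\frac{f(s,0,0)}{\delta(s)}
+\sum_{c=0}^{n-2}\ \sum_{\substack{b\ge1\\2b+c<\re s+1/2}}\gamma_{bc}(s)\,f(s-b-c,b,c)
\nonumber\\
&\quad+\sum_{c=0}^{n-2}\int_{-\infty}^\infty\varrho_c(s,\tau)\,f(a_\tau,b_\tau,c)\,\dd\tau
+\chi(s)\sum_{c=0}^{n-2}\varepsilon_c(s)\,f\Big(s-\frac{c+1}2,\frac{1-c}2,c\Big),
\label{defLambda}
\end{align}
where $\chi(s)=1$ for $\re s<1/2$ and $\chi(s)=0$ otherwise. We have proved the
following trace formula.

\begin{proposition}
\label{prop2}
For every positive definite $n\times n$ matrix $\Omega$, $n\ge2$, and every regular $s$,
\begin{align}
\tr\Omega^s=\Lambda^{(n)}_s\big[Z_\lambda(\Omega)\big].
\label{trace}
\end{align}
\end{proposition}

The functional $\Lambda_s^{(n)}$ is the integral against a finite complex measure.
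On its support $|\lambda|=s$, the real part of $\lambda$ takes only finitely many
values, and
\begin{align}
-\frac{n-1}2<\re a\le\re s,\qquad-\frac{n-2}2\le\re b<\re s+\frac12 .
\label{support}
\end{align}
As a check we take $\Omega=\one_2$, where $Z_\lambda=[2]_\lambda$. For $s=1/2$ and
$s=3/2$, Eq.~\eqref{trace} reduces to the classical integrals
\begin{align}
2=\frac\pi2+\int_0^\infty\frac{\dd\tau}{(1+\tau^2)\cosh\pi\tau},\qquad
2=\frac{3\pi}4-3\int_0^\infty\frac{\dd\tau}{(4+\tau^2)\cosh\pi\tau}.
\end{align}

\section{Matrix Moments of Arbitrary Order}
\label{sec4}

Averaging the spherical functions separates $\Sigma$ from $\Xi$, as we show in
Sec.~\ref{sec41}. In Sec.~\ref{sec42} we settle existence and recover the matrix
moment from its trace. The results are stated in Sec.~\ref{sec43}.

\subsection{Decoupling of the Correlation Matrices}
\label{sec41}

In this subsection $K\le N$, $d=N-K$, and $\lambda=(a,b,c)$ lies in the support of
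$\Lambda^{(K)}_s$. We write $W=\Sigma^{1/2}B\Sigma^{1/2}$. By Eq.~\eqref{model}, the
distribution of $B$ does not depend on $\Sigma$ and is invariant under orthogonal
conjugation. In the definition~\eqref{defZ} of $Z_\lambda(W^{\pm1})$ we decompose
$H\Sigma^{\pm1/2}=TO$, with $T$ lower triangular and $O$ orthogonal. We absorb $O$
into $B$ and use Eq.~\eqref{tri}. This gives
\begin{align}
\big\langle Z_\lambda(W^{\pm1})\big\rangle_Y=Z_\lambda(\Sigma^{\pm1})\,
\big\langle\Delta_\lambda(B^{\pm1})\big\rangle_Y ,
\label{factor}
\end{align}
with absolute convergence whenever the last average converges absolutely.

In the Gaussian model $B=H\Xi H^\dagger$, where $H$ is now $K\times N$. The
algebraic model is a mixture of Gaussian ones~\cite{Dickey}. Let $S$ be an
independent $K\times K$ Wishart matrix with $m=2L-N=2h+K-1$ degrees of freedom,
\textit{i.e.}, with density proportional to $\det^{(m-K-1)/2}S\,e^{-\tr S/2}$, and
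let $S=C^\dagger C$. At fixed $S$, the matrix $X_1=C^{-1}H$ has a density
proportional to $\det^{N/2}S\,\exp(-\tr SX_1X_1^\dagger/2)$. The integral over $S$
yields $\det^{-L}(\one_K+X_1X_1^\dagger)$. We may therefore take
\begin{align}
B=M\,C^{-1}H\Xi H^\dagger(C^\dagger)^{-1}.
\label{mixture}
\end{align}
According to Bartlett's decomposition~\cite{Muirhead}, the diagonal elements of a
triangular $C$ are independent. Their squares are $\chi^2_{m-k+1}$ variables if $C$
is upper triangular and, by reversing the indices, $\chi^2_{2h+k-1}$ variables if
$C$ is lower triangular.

For positive orders we choose $C$ lower triangular. The average of
$\prod_kC_{kk}^{-2\lambda_k}$ is
\begin{align}
\{h\}_\lambda=\prod_k2^{-\lambda_k}\frac{\Gamma(h+\frac{k-1}2-\lambda_k)}{\Gamma(h+\frac{k-1}2)}
=2^{-a-b-c}\,\frac{\Gamma(h-a)\,\Gamma(h+\frac12-b)}{\Gamma(h+\frac c2)\,\Gamma(h+\frac{c+1}2)} .
\label{defbrace}
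\end{align}
By Eq.~\eqref{support}, it converges absolutely if $\re s<h$. Equations~\eqref{tri}
and~\eqref{defZ} then give
\begin{align}
\langle\Delta_\lambda(B)\rangle_G=Z_\lambda(\Xi),\qquad
\langle\Delta_\lambda(B)\rangle_A=M^s\{h\}_\lambda Z_\lambda(\Xi).
\label{pos}
\end{align}

For negative orders we choose $C$ upper triangular, and obtain in the same way
\begin{align}
\langle\Delta_\lambda(B^{-1})\rangle_A=M^{-s}[2L-N]_\lambda\,\langle\Delta_\lambda(B^{-1})\rangle_G .
\label{negA}
\end{align}
The average over $C$ converges because of Eq.~\eqref{support} and $m>K-1$. It
remains to treat the Gaussian case. We orthogonalize the rows of $H$ starting with
the last one. Then $H=\widetilde TO_K$, where $O_K$ consists of the last $K$ rows of
a Haar distributed $O\in\mathrm O(N)$. The matrix $\widetilde T$ is upper triangular
and independent of $O$, and the $\widetilde T_{kk}^2$ are independent $\chi^2_{d+k}$
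variables. We have
\begin{align}
(H\Xi H^\dagger)^{-1}=(\widetilde T^\dagger)^{-1}(O_K\Xi O_K^\dagger)^{-1}\widetilde T^{-1}.
\label{invG}
\end{align}
The outer factors contribute $\{(d+1)/2\}_\lambda$, with absolute convergence if
$\re s<(d+1)/2$. The middle factor is the Schur complement of the leading
$d\times d$ block of $O\Xi^{-1}O^\dagger$. Its leading minors are thus the ratios
$\mi{d+k}/\mi{d}$ of that matrix, and it contributes $\varphi_{\lambda'}(\Xi^{-1})$,
where $\lambda'\in\mathbb C^N$ is $\lambda\in\mathbb C^K$ preceded by $d$ zeros.
Now $[N]_{\lambda'}=[K]_\lambda$. Moving $a$ and $b$ to the front with the
symmetry~\eqref{weyl} lowers both by $d/2$ and turns the $d$ zeros into ones. Hence
\begin{align}
\langle\Delta_\lambda(B^{-1})\rangle_G=\frac{\{(d+1)/2\}_\lambda}{[K]_\lambda}\,
Z_{a-d/2,\,b-d/2,\,c+d}(\Xi^{-1}),
\label{negG}
\end{align}
which is again an admissible near hook.

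\subsection{Existence and Passage from the Trace to the Matrix}
\label{sec42}

Let first $K\le N$. We apply Proposition~\ref{prop2} to $\Omega=W^{\pm1}$. Recall
that $|Z_\lambda|\le Z_{\re\lambda}$, that $\re\lambda$ takes finitely many values
and that the measure is finite. Under the conditions on $\re s$ found in
Sec.~\ref{sec41}, Fubini's theorem shows that $\tr W^{\pm s}$ is integrable and that
\begin{align}
\langle\tr W^{\pm s}\rangle_Y=\Lambda_s^{(K)}
\Big[\langle\Delta_\lambda(B^{\pm1})\rangle_Y\,Z_\lambda(\Sigma^{\pm1})\Big].
\label{scalar}
\end{align}
The case of real $s$ proves that these conditions suffice for existence. They are
also necessary. For real $s>0$, $\tr W^{\pm s}$ is at least a positive constant
times $[B^{\pm1}]_{11}^s$. In the algebraic model, $B_{11}$ is $1/\chi^2_{2h}$ times
an independent positive variable, see Eq.~\eqref{mixture}. In both models,
$[B^{-1}]_{11}$ is $1/\chi^2_{d+1}$ times an independent positive variable, see
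Eq.~\eqref{invG}. The averages thus diverge for $s\ge h$ and for $s\ge(d+1)/2$,
respectively.

For $K>N$ and positive orders we use $\tr W^s=\tr(X^\dagger X)^s$. By
Eq.~\eqref{pos}, the integrand in Eq.~\eqref{scalar} is symmetric under the exchange
of $\Sigma$ and $\Xi$. The formula and the condition for existence therefore
persist, with $\Lambda^{(N)}_s$ in place of $\Lambda^{(K)}_s$.

To find the matrix itself, we may by orthogonal covariance take
$\Sigma=\diag(\sigma_1,\ldots,\sigma_K)$. The distribution is then invariant under
a sign change of any row of $X$, so that $\langle W^{\pm s}\rangle_Y$ is diagonal.
We write $X=\Sigma^{1/2}X_0$, where the distribution of $X_0$ does not depend on
$\Sigma$. At fixed $X_0$,
\begin{align}
\sigma_k\frac{\partial}{\partial\sigma_k}\tr W^{\pm s}=\pm s\,[W^{\pm s}]_{kk}.
\label{euler}
\end{align}
For $K\le N$ this follows from $\sigma_k\partial W/\partial\sigma_k=(J_kW+WJ_k)/2$,
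where $J_k$ projects on the $k$--th coordinate. For $K>N$ and the upper sign, we
differentiate the invertible matrix $X^\dagger X$ instead and use
$X(X^\dagger X)^{s-1}X^\dagger=W^s$. Locally uniformly in $\Sigma$, the modulus of
Eq.~\eqref{euler} is bounded by a multiple of $\tr(X_0X_0^\dagger)^{\pm\re s}$. The
derivative thus commutes with the ensemble average.

It also commutes with $\Lambda_s$. Each minor $\mi{j}(H\Sigma H^\dagger)$ is an affine
function of $\sigma_k$ with non--negative coefficients, which implies
\begin{align}
\Big|\sigma_k\frac{\partial Z_\lambda(\Sigma)}{\partial\sigma_k}\Big|
\le\big(|a-b|+|b-1|+1\big)Z_{\re\lambda}(\Sigma),
\end{align}
and likewise for $\Sigma^{-1}$. This bound grows linearly in $\tau$, the other
factor in Eq.~\eqref{scalar} is bounded, and $\varrho_c$ decays exponentially.
Comparing with Eq.~\eqref{defZhat}, we see that the matrix moment results from its
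trace by the replacement
$Z_\lambda(\Sigma^{\pm1})\to\widehat Z_\lambda(\Sigma^{\pm1})$.

\subsection{Results}
\label{sec43}

Together with Eqs.~\eqref{pos}, \eqref{negA} and~\eqref{negG}, the last statement
completes the proof of our main result.

\begin{theorem}
\label{th1}
Let $K,N\ge2$, let $\Sigma$ and $\Xi$ be positive definite, and let $M>0$ and
$h=L-(K+N-1)/2>0$. Let $s$ be a positive real number or, more generally, a complex
number with $\re s>0$ which is real or has $\re s\notin\frac12+\mathbb Z$. Put
$n=\min(K,N)$.

\smallskip\noindent
(i) In the algebraic model the moment of order $s$ exists if and only if
$\re s<h$. In the Gaussian model it always exists. The moments are
\begin{align}
\big\langle(XX^\dagger)^s\big\rangle_A&=\Big(\frac M2\Big)^s\Lambda^{(n)}_s\bigg[
\frac{\Gamma(h-a)\,\Gamma(h+\frac12-b)}{\Gamma(h+\frac c2)\,\Gamma(h+\frac{c+1}2)}\,
Z_{a,b,c}(\Xi)\,\widehat Z_{a,b,c}(\Sigma)\bigg],
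\label{mainA}\\
\big\langle(XX^\dagger)^s\big\rangle_G&=\Lambda^{(n)}_s\Big[Z_{a,b,c}(\Xi)\,\widehat Z_{a,b,c}(\Sigma)\Big].
\label{mainG}
\end{align}
(ii) Let $d=N-K\ge0$. In both models the moment of order $-s$ exists if and only if
$\re s<(d+1)/2$. In that case
\begin{align}
\big\langle(XX^\dagger)^{-s}\big\rangle_A=\Lambda^{(K)}_s\bigg[
\frac{[2L-N]_\lambda}{M^s}\,\frac{\{(d+1)/2\}_\lambda}{[K]_\lambda}\,
Z_{a-d/2,\,b-d/2,\,c+d}(\Xi^{-1})\,\widehat Z_{a,b,c}(\Sigma^{-1})\bigg],
\label{mainneg}
\end{align}
and the Gaussian moment is obtained by omitting the factor $[2L-N]_\lambda/M^s$.

\smallskip\noindent
The functional $\Lambda_s^{(n)}$, acting on $\lambda=(a,b,c)$, is given in
Eq.~\eqref{defLambda}, the symbols $[\,\cdot\,]_\lambda$ and $\{\cdot\}_\lambda$ in
Eqs.~\eqref{defZ} and~\eqref{defbrace}, and $Z$ and $\widehat Z$ in
Eqs.~\eqref{Zint} and~\eqref{defZhat}. All integrals converge absolutely.
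\end{theorem}

The heavy tails enter Eq.~\eqref{mainA} only through the factor
$M^s\{h\}_\lambda$. For each $\lambda$ it tends to one in the Gaussian limit
$L,M\to\infty$ with $M/L\to2$. As an example, the mean square root of $XX^\dagger$
exists for $L>(K+N)/2$ and is given by Eq.~\eqref{mainA} with
\begin{align}
\Lambda^{(n)}_{1/2}[f]&=\sqrt{\frac\pi2}\,f\big(\tfrac12,0,0\big)
+\sum_{c=0}^{n-2}\frac{2^c}{(2\pi)^{3/2}c!}\int_{-\infty}^\infty
\frac{\tanh\pi\tau}{\tau(1+\tau^2)}\,\big|\Gamma\big(\tfrac{c+1+i\tau}2\big)\big|^2
f\big(\tfrac{i\tau-c}2,\tfrac{1-c-i\tau}2,c\big)\,\dd\tau .
\end{align}

At a positive integer $s=\nu$ the factor $\sin\pi s$ removes the spectral integral,
and the condition $2b+c<\nu+1/2$ means $a\ge b$. There are
$\sum_{b=1}^{\lfloor\nu/2\rfloor}(\nu-2b+1)=\lfloor\nu^2/4\rfloor$ such pairs
$(b,c)$. The ratio~\eqref{defbrace} becomes a rational function of $h$. The cost of
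evaluating the sum is worked out in Appendix~\ref{appB}.

\begin{theorem}
\label{th2}
Under the assumptions of Theorem~\ref{th1} on the model, let $\nu$ be a positive
integer with $L>(K+N-1)/2+\nu$, and put $q=2L-1-K-N$. Then
\begin{align}
\big\langle(XX^\dagger)^\nu\big\rangle_A=M^\nu\Bigg(
\frac{Z_{\nu,0,0}(\Xi)\widehat Z_{\nu,0,0}(\Sigma)}{(2\nu-1)!!\;\mathcal D_{\nu,0,0}}
+\sum_{\substack{a\ge b\ge1,\ 0\le c\le n-2\\a+b+c=\nu}}\gamma_{bc}(\nu)
\frac{Z_{a,b,c}(\Xi)\widehat Z_{a,b,c}(\Sigma)}{\mathcal D_{a,b,c}}\Bigg),
\label{integer}
\end{align}
where
\begin{align}
\mathcal D_{a,b,c}=\prod_{j=0}^{a-1}(q-2j)\prod_{j=0}^{b-1}(q+1-2j)\prod_{j=0}^{c-1}(q+2+j).
\end{align}
In the Gaussian model, $M^\nu/\mathcal D_{a,b,c}$ is replaced by one and $\nu$ is
unrestricted. There are at most $\lfloor\nu^2/4\rfloor+1$ terms. The moment has the
form $\sum_{k=1}^\nu\beta_k\Sigma^k$, and scalar coefficients $\beta_k$ can be
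computed from $L,M,K,N$ and the traces $\tr\Sigma^k$, $\tr\Xi^k$, $k\le\nu$, in
$O(\nu^3)$ arithmetic operations, uniformly in $K$ and $N$.
\end{theorem}

We write out the lowest orders with $p_k=\tr\Sigma^k$ and $t_k=\tr\Xi^k$. For
$\nu=1$ we get $Mt_1\Sigma/q$, and for $\nu=2$
\begin{align}
\big\langle(XX^\dagger)^2\big\rangle_A
&=\frac{M^2}{3}\bigg(\frac{(t_1^2+2t_2)(p_1\Sigma+2\Sigma^2)}{q(q-2)}
-\frac{(t_1^2-t_2)(p_1\Sigma-\Sigma^2)}{q(q+1)}\bigg)\nonumber\\
&=M^2\,\frac{\big(qt_1^2+(q+2)t_2\big)\Sigma^2+(t_1^2+qt_2)\,p_1\Sigma}{(q-2)q(q+1)} .
\end{align}
After division by $N$ and $N^2$, these are the two moments of Ref.~\cite{GS}. The
third one reads
\begin{align}
\frac{\langle(XX^\dagger)^3\rangle_A}{M^3}
&=\frac{(t_1^3+6t_1t_2+8t_3)\big((p_1^2+2p_2)\Sigma+4p_1\Sigma^2+8\Sigma^3\big)}{15\,q(q-2)(q-4)}
\nonumber\\
&\quad-\frac{(t_1^3+t_1t_2-2t_3)\big((3p_1^2+p_2)\Sigma+2p_1\Sigma^2-6\Sigma^3\big)}{20\,q(q-2)(q+1)}
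\nonumber\\
&\quad+\frac{(t_1^3-3t_1t_2+2t_3)\big((p_1^2-p_2)\Sigma-2p_1\Sigma^2+2\Sigma^3\big)}{12\,q(q+1)(q+2)} .
\end{align}

\section{Conclusions}
\label{sec5}

For data matrices with at least two rows and columns, we extended the two matrix
moments of Guhr and Schell to all positive real orders at which the moment exists
and, for $K\le N$, to the negative ones. The orthogonal group causes less trouble
here than one might expect. The trace of a power involves only spherical functions
with two free parameters, and these are integrals over $2\times2$ matrices in every
dimension. Between the integers, the expansion acquires a continuous part. The near
hook terms of the polynomial theory appear one after the other as residues when
the order increases.

The trace formula holds for each single matrix, and the
factorization~\eqref{factor} needs only rotation invariance. Both can therefore be
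used for other real ensembles for which the averages of $\Delta_\lambda$ are known.
We have not treated averages of products of several traces. In view of the
polynomial case we expect them to require spherical functions with more free
parameters.

\appendix

\section{Calculation of the Residues}
\label{appA}

We first take $s_0=2b+c-1/2$ and $s\ne s_0$ close to it. At $\tau_0$ we have
$b_\tau=b$, $a_\tau=a=s-b-c$ and $i\tau_0=a-b+1/2$. The pole stems from
$\Gamma(1-b_\tau)$, whose residue in $\tau$ is $2(-1)^{b-1}/(i\,(b-1)!)$. The other
factors of Eq.~\eqref{defrho} are
\begin{align}
\tau_0\tanh\pi\tau_0&=(a-b+\tfrac12)\cot\pi s,\qquad
\Gamma(\tfrac12-a)=\frac{(-1)^{b+c}\,\pi}{\cos(\pi s)\,\Gamma(a+\frac12)},\nonumber\\
(s-\tfrac12)^2+\tau_0^2&=(2a+c)(2b+c-1),\qquad
(s+\tfrac12)^2+\tau_0^2=(2a+c+1)(2b+c).
\end{align}
The trigonometric functions cancel against $\sin\pi s$. Thus $4\pi i$ times the
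residue of $\varrho_c$ equals
\begin{align}
\frac{(-1)^{c+1}\,4s\,(2a-2b+1)\,\sqrt\pi\,2^{-a-b}}
{(2a+c)(2a+c+1)(2b+c-1)(2b+c)\,\Gamma(a+\frac12)\,(b-1)!\,c!}=\gamma_{bc}(s).
\end{align}
It vanishes at $s=s_0$, since $2a-2b+1=2(s-s_0)$.

For $s_0=1/2$ the pole stems from $1/((s-\frac12)^2+\tau^2)$, with residue
$1/(2\tau_0)$. There $a_\tau=s-(c+1)/2$, $b_\tau=(1-c)/2$,
$\tanh\pi\tau_0=i\cot\pi s$ and $(s+\frac12)^2+\tau_0^2=2s$. Hence $4\pi i$ times the
residue of $\varrho_c$ is
\begin{align}
-\frac{2^{c-s}\cos\pi s}{\sqrt\pi\,c!}\,\Gamma\Big(1+\frac c2-s\Big)\Gamma\Big(\frac{c+1}2\Big)
=-\varepsilon_c(s)
\end{align}
by the duplication formula. This proves Eq.~\eqref{res}.

\section{Number of Operations at Integer Order}
\label{appB}

We define $e_k$ and $g_k$ by $\det(\one_n+z\Omega)=\sum_ke_kz^k$ and
$\det^{-1/2}(\one_n-x\Omega)=\sum_kg_kx^k$. Newton's recursions
\begin{align}
ke_k=\sum_{j=1}^k(-1)^{j-1}e_{k-j}\tr\Omega^j,\qquad
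2kg_k=\sum_{j=1}^kg_{k-j}\tr\Omega^j
\end{align}
provide them for $k\le\nu$ in $O(\nu^2)$ operations. From
$g(\rho)=\langle e^{-\rho R_{11}}\rangle$ we read off $Z_{\nu,0,0}=2^\nu\nu!\,g_\nu$.
The part of $\Pi(x,y,z)$ of total degree $\nu$ has the $O(\nu^2)$ coefficients
$(-1)^{i+j}g_ig_je_k$, $i+j+k=\nu$.

Let $D_x=(2x\partial_x+z\partial_z)/(z-x)$ and
$f_i(x)=\omega_i/((1+x\omega_i)(1+z\omega_i))$, and define $D_y$ accordingly.
Logarithmic differentiation gives $D_x\Pi=\Pi\sum_if_i(x)$, and Eq.~\eqref{defF}
reads $F=\Pi\sum_{i\ne j}f_i(x)f_j(y)$. Moreover,
\begin{align}
-D_yf_i(x)-f_i(x)f_i(y)=\frac{y}{z-y}\,\frac{\omega_if_i(x)}{1+y\omega_i}
=\frac{y}{z-y}\,\frac{f_i(y)-f_i(x)}{x-y}.
\end{align}
Multiplying by $\Pi$ and summing over $i$, we obtain $F-D_yD_x\Pi$ on the left hand
side, whence
\begin{align}
(x-y)(z-y)F=(x-y)(2y\partial_y+z\partial_z)D_x\Pi+y\,(D_y\Pi-D_x\Pi).
\label{algo}
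\end{align}
This identity holds degree by degree. All divisions are exact divisions of
homogeneous polynomials in three variables by linear forms, each of which takes
$O(\nu^2)$ operations. At this cost we obtain the part of $F$ of degree $\nu-2$.

For each $c$, Eq.~\eqref{Zpol} expands the coefficient of $z^c$ in this part in the
polynomials
\begin{align}
r^{a+b-2}P_\ell(\xi)=\frac{(xy)^{b-1}}{4^{\ell}}\sum_{k=0}^{\ell}
\binom{2k}{k}\binom{2\ell-2k}{\ell-k}x^ky^{\ell-k},\qquad\ell=a-b .
\end{align}
The lowest power of $y$ is $b-1$, so this is a triangular linear system of size
$O(\nu)$. It is set up and solved in $O(\nu^2)$ operations. Thus all $Z_{a,b,c}$ with
$a+b+c=\nu$ are found in $O(\nu^3)$ operations, for $\Omega=\Sigma$ as well as for
$\Omega=\Xi$. The factors $\gamma_{bc}$ and $\mathcal D_{a,b,c}$ cost $O(\nu)$ each.

Altogether we compute $\mathcal M=\langle\tr W^\nu\rangle_Y$, as a polynomial in
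$p_1,\ldots,p_\nu$, with a straight--line program of length $O(\nu^3)$. By the theorem
of Baur and Strassen~\cite{BS}, all first partial derivatives of a function
computed by such a program can be computed by one whose length is larger by at most
a constant factor. Finally, Eq.~\eqref{euler} and the chain rule give
\begin{align}
\langle W^\nu\rangle_Y=\sum_{k=1}^\nu\beta_k\Sigma^k,\qquad
\beta_k=\frac k\nu\,\frac{\partial\mathcal M}{\partial p_k},
\end{align}
which completes the proof of Theorem~\ref{th2}.

\end{document}
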